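# How Many Quality Metrics Can One Curriculum Serve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum-based pretraining sorts a corpus by a quality metric that must be fixed before training starts. We ask whether this choice can wait: the corpus is read once, and each user later averages the checkpoints that suit their own metric. We answer the question in the quadratic model of Luo et al. (2025), where one known metric gives loss of order $M^{-2/3}$ on $M$ samples. For $K$ arbitrary metrics and a broad range of learning rate (LR) caps, the minimax loss is $\Theta((1+K/\log M)^{2/3}M^{-2/3})$. All linear blends of three quality scores can be served together at loss $\tilde O(M^{-2/3})$. For metrics that filter by one blend of $d$ scores and rank by another, we determine the minimax loss up to logarithmic factors for every $d\ge2$, including its dependence on the LR cap and the number of averaged checkpoints. This separates model averaging from LR decay by a polynomial factor. With two scores, a constant LR with averaging attains $\tilde O(M^{-2/3})$, while the best single checkpoint has worst-case loss $\Omega(M^{-4/7})$ under every data order and LR schedule.

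## 1 Introduction

Pretraining corpora for large language models carry several quality scores, and these scores disagree. QuRating alone supplies four (Wettig et al., 2024). A *data curriculum* turns such scores into a training order, usually by placing the best samples last. Luo et al. (2025) showed that aggressive LR decay erodes the benefit of this order. Their Curriculum Model Averaging (CMA) restores the benefit by keeping the LR constant and averaging the final checkpoints.

This strategy commits the whole run to one metric. In an ablation, Luo et al. sorted DCLM-filtered data by PreSelect scores and obtained a higher final validation loss than with shuffling. They conjectured that the cause was a mismatch with the validation set, which had been selected by DCLM scores.

Averaging offers a way to avoid the commitment, because its weights can be chosen after training. We therefore ask: *how many quality metrics can one run serve, if only the checkpoint weights may depend on the metric?*

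**Our Contributions.** We keep the data model and the update rule of Luo et al., and replace their single ranking by a family of rankings. First, we show that the largest number of arbitrary metrics that one run can serve at the single-metric rate is $\Theta(\log M)$, and we determine the cost of serving more (Theorem 3.1). Second, we find the minimax rates for families built from a few scores (Theorem 3.2 and Table 1). Third, we show that no LR schedule can replace averaging in this setting (Corollary 3.3). With one metric, the analysis of Luo et al. gives moderate decay and averaging the same exponent.

All our upper bounds use a constant LR and a uniform average of selected checkpoints. The lower bounds cover every order, every admissible LR schedule and every convex weighting.

**Table 1.** Minimax loss up to logarithmic factors, with the LR capped at $1/\lceil\log^2M\rceil$. Blends are defined in Section 3.2.

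| Family of metrics | Best single checkpoint | Checkpoint average |
|---|---|---|
| One metric | $M^{-2/3}$ | $M^{-2/3}$ |
| All blends of 2 or 3 scores | $M^{-2/3}$ | $M^{-2/3}$ |
| All blends of 5 scores | $M^{-4/7}$ | $M^{-2/3}$ |
| All filtered blends of 2 scores | $M^{-4/7}$ | $M^{-2/3}$ |
| All filtered blends of $d\ge3$ scores | $M^{-4/(d+5)}$ | $M^{-4/(d+3)}$ |

## 2 Deferring the Quality Metric to Checkpoint Averaging

**Problem Setup.** A *metric* is a bijection $\rho:[M]\to[M]$, where rank 1 is best. Its *top sets* are $\mathrm{Top}_\rho(N)=\{i:\rho(i)\le N\}$. If $\rho$ is the true metric, sample $i$ is

$$x_i=\Big(\frac{\rho(i)-1}{M},\ \xi_i\Big),\qquad \xi_i\sim\mathrm{Uniform}(-1,1)\ \text{ independently}.$$

The loss is $\mathcal L(w)=\frac12\|w\|^2$, and $w_0=(1,0)$. This is the model of Luo et al. (2025, Section 4) with length scale 1.

A *run* consists of a permutation $\pi$ of $[M]$ and learning rates $\eta_t\in[0,1/m]$. It produces the checkpoints

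$$w_t=(1-\eta_t)w_{t-1}+\eta_tx_{\pi(t)},\qquad t=1,\dots,M.$$

The integer $m\in[1,M]$ sets the LR cap. A large $m$ models a flat direction whose step size is limited by the stability of sharper directions. Schedules need not be monotone.

The run is designed knowing only a family $\mathcal F$ that contains $\rho$. Afterwards, a user who knows $\rho$ picks a probability vector $c$ with at most $h$ nonzero entries and returns $\bar w=\sum_tc_tw_t$. Neither choice depends on the noise. We study

$$R(\mathcal F;m,h)=\inf_{\text{run}}\ \max_{\rho\in\mathcal F}\ \inf_{c}\ \mathbb E\,\mathcal L(\bar w).$$

Every output is a convex combination $\bar w=a_0w_0+\sum_{i\ge1}a_ix_i$, so

$$2\,\mathbb E\mathcal L(\bar w)=\Big(a_0+\sum_{i\ge1}a_i\frac{\rho(i)-1}{M}\Big)^2+\frac13\sum_{i\ge1}a_i^2. \tag{1}$$

We call the expression in parentheses the *bias*. Throughout, $M$ is sufficiently large, constants depend only on the fixed parameters $d$ and $\delta$ below, and tildes hide powers of $\log M$.

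**One Metric + Ascending Order.** With a fixed constant LR, averaging the last $\Theta(M^{2/3})$ checkpoints gives loss $\tilde O(M^{-2/3})$ (Luo et al., 2025, Theorem 4.1). No run does better than $\Omega(M^{-2/3})$; see equation (3). This rate is our benchmark.

**Several Metrics + One Fixed Output.** Suppose $\mathcal F$ contains a metric and its reverse, and the same weights $c$ are used for both. By (1), the two biases add up to at least $(M-1)/M$. One of the two losses is then $\Omega(1)$, whatever the run. Different users must therefore use different weights.

**The Learning Rate Limits the Resolution of Selection.** A checkpoint trained with LR $1/b$ mostly remembers its last $b$ samples. Choosing checkpoints thus selects whole stretches of the training order. A good order places many long stretches inside the top set of every metric. Each sample is read only once, so metrics must share these stretches. The results below quantify how much sharing is possible.

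## 3 Serving Many Metrics via a Constant LR and Model Averaging

The proofs for this section are in Appendix D.

### 3.1 Logarithmically Many Arbitrary Metrics Come for Free

**Sharing One Shard Among Many Metrics.** One could give each metric its own shard of the corpus. It is better to give each shard to a team of about $\log M$ metrics. Within a shard, we group the samples according to which of the team's top sets contain them. There are few such patterns, so most samples lie in long groups. This construction is optimal up to a constant factor.

**Theorem 3.1.** *Fix $\delta>0$. If $m\ge24\log_2K$ and $mK\le M^{2/3-\delta}$, then*

$$\max_{1\le|\mathcal F|\le K}R(\mathcal F;m,M)=\Theta\Big(\Big(1+\frac{K}{\log M}\Big)^{2/3}M^{-2/3}\Big).$$

*The upper bound uses the constant LR $1/m$ and does not need $m\ge24\log_2K$.*

### 3.2 Sharp Rates for Metrics Built from a Few Scores

**Blends and Filtered Blends.** A *score table* assigns distinct vectors $s_1,\dots,s_M\in\mathbb R^d$ to the samples. A *blend* ranks the samples by decreasing $\langle\theta,s_i\rangle$, where $\theta\in\mathbb R^d$ produces no ties. A *filtered blend* also specifies a halfspace $H$. It puts the samples with $s_i\in H$ ahead of the others and ranks each group by the blend. Filtering by DCLM score and then sorting by PreSelect score is an example with $d=2$.

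Let $R^{\rm blend}_d(m,h)$ be the maximum of $R(\mathcal F;m,h)$ over score tables, where $\mathcal F$ consists of all blends. Define $R^{\rm filter}_d(m,h)$ in the same way using all filtered blends. For $q\ge1$, set

$$\Psi_q=\max\Big\{M^{-2/3},\ \Big(\frac m{M^2}\Big)^{\frac2{q+3}},\ \Big(\frac mM\Big)^{\frac4{q+1}},\ \Big(\frac1{hM^2}\Big)^{\frac2{q+5}}\Big\}. \tag{2}$$

**Theorem 3.2.** *Fix $d\ge2$, and let $k$ be the largest integer with $k(k+3)/2\le d$. For all $m$ and $h$,*

$$R^{\rm filter}_d(m,h)=\tilde O(\Psi_d),\qquad R^{\rm blend}_d(m,h)=\tilde O(\Psi_{\lfloor d/2\rfloor}).$$

*If $m\ge\log^2M$, then also*

$$R^{\rm filter}_d(m,h)=\Omega(\Psi_d),\qquad R^{\rm blend}_d(m,h)=\Omega(\Psi_k).$$

*The bounds match up to logarithmic factors for filtered blends in every dimension, and for blends when $d\in\{2,3,5\}$.*

**Four Sources of Loss.** The first term in (2) is the single-metric benchmark. The second arises when metrics compete for stretches of length $m$. The third is the bias a user must accept to obtain even one such stretch. The fourth reflects the checkpoint budget: with few checkpoints, noise must be reduced by a small LR, which lengthens the stretches and makes them harder to share.

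**Three Scores Can Be Blended After Training.** If $m\le M^{2/3}$, then $\Psi_1=M^{-2/3}$. For any table of three scores, one run therefore serves every blend nearly as well as a run designed for that blend alone.

### 3.3 LR Decay Cannot Replace Model Averaging

**Corollary 3.3.** *For $1\le m\le M^{1/3}$ and every $h\ge1$, both $R^{\rm filter}_2(m,h)$ and $R^{\rm blend}_5(m,h)$ are*

$$\tilde\Theta\big(M^{-2/3}+h^{-2/7}M^{-4/7}\big).$$

*The lower bound loses no logarithmic factor.*

**Any LR Schedule + Best Checkpoint.** Take $m=h=1$. The trainer may use any rates in $[0,1]$, including repeated cooldowns and restarts, and each user picks the best checkpoint for their metric. The worst-case loss is still $\Omega(M^{-4/7})$. Averaging a bounded number of checkpoints does not change this exponent.

**Constant LR + Model Averaging.** A constant LR of order $M^{-1/3}$, with about $M^{1/3}$ checkpoints per user, attains $\tilde O(M^{-2/3})$ on every score table. By the corollary, this many checkpoints are necessary up to logarithmic factors.

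## 4 Conclusion

In the quadratic curriculum model, the quality metric can be chosen after training if the data order is designed for it. We determined the cost of this deferral for arbitrary finite families and for filtered blends of any fixed number of scores. Averaging can assemble a user's data from short stretches spread over the run, and this gives it a polynomial advantage over every LR schedule used with a single checkpoint.

## A Related Work

**Curricula and LR Schedules.** The closest work is Luo et al. (2025), whose model and single-metric rate are our starting point. Bergsma et al. (2025) predict where in a run high-quality data is best retained. Zhu et al. (2026) jointly optimize data quality and batch size, and Wen et al. (2026) derive optimal two-source data schedules under given LR schedules. These works fix the meaning of quality before training. We know of no earlier minimax analysis in which one order must serve many metrics.

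**Model Averaging.** Averaging along a trajectory is a standard technique (Izmailov et al., 2018). For a fixed least-squares problem, step decay comes within logarithmic factors of its rate (Ge et al., 2019). The idea of emulating a data mixture by merging models appears in Na et al. (2024), Tao et al. (2025), Wang et al. (2026) and Li et al. (2026), who train separate models on given data partitions. Here the checkpoints come from one trajectory, and the partition is the object being designed.

**Range Searching.** Several of our proof ideas come from combinatorics and computational geometry.

- Grouping by membership patterns goes back to Lupanov (1956).
- The blocks in Lemma D.4 resemble the Mnets of Mustafa and Ray (2017). We additionally need them to be disjoint, with many inside each range.
- The two-level argument in Lemma D.3 follows standard range-searching constructions (Matoušek, 1993).
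- Random points and thin slabs form the hard instance of Chazelle (1989). Lifting by squaring is also standard (Erickson, 1996; Chan and Har-Peled, 2023, Remark 3.11).

## B Preliminary

A set *cuts* a set $Q$ if it contains some but not all of $Q$. A *wedge* is an intersection of two halfspaces, which may coincide. We identify samples with their score vectors. Besides Chernoff bounds, LP duality and Hall's theorem, we use four published results. The first three concern $n$ points in $\mathbb R^d$, with $d\ge2$ fixed.

**(P1) Halfspace Incidences** (Chan and Har-Peled, 2023, Lemmas 3.10 and 3.12). Let $q=\lfloor d/2\rfloor$. Suppose that no $t$ of $n'$ given halfspaces contain $t$ common points. Then the number of point–halfspace containments is

$$O\big(t^{2/(q+1)}(nn')^{q/(q+1)}+t(n+n')\big).$$

Repeated points and halfspaces are allowed, since a small perturbation separates them without changing any containment.

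**(P2) Partition Theorem** (Matoušek, 1992). For every integer $\sigma\in[1,n]$, the points can be partitioned into classes with sizes in $[\sigma,2\sigma)$ so that every halfspace cuts $O((n/\sigma)^{1-1/d})$ classes.

**(P3) Hierarchical Cuttings** (Chazelle, 1993; Matoušek, 1993). For a constant $r>1$, there are $O(\log 2n)$ families $\mathcal C_1,\mathcal C_2,\dots$ of subsets of the points with two properties. The family $\mathcal C_j$ has $O(r^{jd})$ members, each of size $O(n/r^j)$. The points in any halfspace form a union of at most one member from each family.

This is the dual form of the cutting theorem. Each level-$j$ cell contributes two members: the dual hyperplanes that cross its parent and pass entirely above the cell, and those that cross its parent and pass entirely below it.

**(P4) Relative Uniform Convergence** (Li et al., 2001). Fix a class of sets of bounded VC dimension and draw $M$ i.i.d. points. With positive probability, every set in the class that has probability $p$ contains between $pM/2-O(\log M)$ and $2pM+O(\log M)$ of the points.

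## C Discussion

**Scope of the Model.** The results concern the two-dimensional quadratic model, and we have not tested the orders on language models. Users may average checkpoints but may not train further. The parameter $h$ counts the checkpoints one user averages, not the total number stored. Convexity of the weights matters for the lower bounds, because a signed combination of two consecutive iterates recovers a single sample.

**Limitations of the Results.** The lower bounds are worst-case over score tables, so real scores may be easier to serve. The order in Theorem 3.2 comes from an existence argument, and we do not claim an efficient algorithm for it. For unfiltered blends with $d=4$ or $d\ge6$, our upper and lower exponents differ.

## D Proofs in Section 3

We first reduce the loss to combinatorial properties of top sets. We then treat arbitrary metrics, followed by the upper and lower bounds for blends. For a vector $v$, write $v(A)=\sum_{i\in A}v_i$.

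### D.1 From Losses to Top Sets

**Lemma D.1.** *Use the constant LR $1/b$ for an integer $b\ge1$, and let $B=\lceil b\ln M\rceil$. Suppose there are $J$ times, pairwise at least $b$ apart, each of which ends a stretch of $B$ consecutive samples from $\mathrm{Top}_\rho(N)$. Then the uniform average of these $J$ checkpoints satisfies*

$$2\,\mathbb E\mathcal L(\bar w)\le (N/M)^2+1/(bJ).$$

*Proof.* Each checkpoint puts weight $(1-1/b)^B\le1/M$ outside its last $B$ samples. The bias is therefore at most $(N-1)/M+1/M=N/M$. By the spacing of the times, every sample has weight

$$a_i\le\frac1{bJ}\sum_{j\ge0}e^{-j}\le\frac2{bJ}.$$

Since $\sum_{i\ge1}a_i^2\le\max_{i\ge1}a_i$, equation (1) gives the claim. ∎

**Lemma D.2.** *Let $U\subseteq[M]$ and $b\ge1$. Let $(\rho,A)$ be a random pair in which $\rho\in\mathcal F$ and $A\subseteq U$ is a top set of $\rho$ with $|A|\ge N$. Suppose that*

$$\Pr[v(A)\ge1/12]\le\beta\quad\text{for every fixed }v\in[0,1/b]^U\text{ with }v(U)\le2.$$

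*Then*

$$R(\mathcal F;m,h)=\Omega\Big(\min\Big\{\frac{N^2}{M^2},\ \frac1{\beta|U|},\ \frac1{bh}\Big\}\Big).$$

*The second term can be omitted if $\beta|U|<b/24$. The third can be omitted if $b\le m$.*

*Proof.* Fix a run, and identify each step with the sample it reads. Call step $s$ *large* if $\eta_s>1/b$ and *small* otherwise. Put $\tau_s=\sum_{r\le s}\eta_r$, and let *window* $j$ consist of the steps with $j\le\tau_s<j+1$. The rates in a window sum to at most 2.

Define $v^{(j)}$ by giving weight $\eta_s$ to each small step $s$ of window $j$ that lies in $U$. Say that window $j$ *serves* $A$ if $v^{(j)}(A)\ge1/12$. Let $S$ be the set of samples of $U$ in windows that serve $A$.

Each window serves $A$ with probability at most $\beta$, so $\mathbb E|S|\le\beta|U|$. Hence $|S|\le2\beta|U|$ with probability at least $1/2$. Fix such a pair $(\rho,A)$ and any admissible output, with sample weights $a$.

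*Case 1: $a(A)<3/4$.* The initial point and all samples outside $A$ have first coordinate at least $N/M$. The bias is therefore at least $N/(4M)$.

Now assume $a(A)\ge3/4$. In checkpoint $t$, step $s\le t$ has weight $\eta_sQ_s$, where

$$Q_s=\prod_{s<r\le t}(1-\eta_r)\le e^{-(\tau_t-\tau_s)}.$$

If the window indices of $s$ and $t$ differ by $j$, then $Q_s\le e^{-\max(j-1,0)}$. The small steps of $A$ in non-serving windows thus have total weight at most

$$\frac1{12}\Big(1+\frac e{e-1}\Big)<\frac14.$$

This holds in every checkpoint, and hence in their average. One of the next two cases must therefore occur.

*Case 2: $a(S)\ge1/4$.* By Cauchy–Schwarz,

$$\sum_{i\ge1}a_i^2\ge\frac1{16|S|}\ge\frac1{32\beta|U|}.$$

A serving window contains at least $b/12$ samples of $U$. If $\beta|U|<b/24$, then $S$ is empty and this case cannot occur.

*Case 3: the large steps have total weight at least $1/4$.* Consider one checkpoint. The sequence $Q_s$ is nondecreasing and $\eta_sQ_s=Q_s-Q_{s-1}$, so the steps with $Q_s\le1/8$ have total weight at most $1/8$. Every other large step has weight above $1/(8b)$, so there are at most $8b$ of them.

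Collect these steps over the at most $h$ checkpoints used. This gives a set $Z$ with $|Z|\le8bh$ and $a(Z)\ge1/8$. Therefore $\sum_{i\ge1}a_i^2\ge1/(512bh)$. If $b\le m$, there are no large steps and this case cannot occur.

In each case, (1) gives the claimed bound. ∎

Applying the lemma to a single metric, with $U=A=\mathrm{Top}_\rho(\lceil M^{2/3}\rceil)$, $\beta=1$ and $b=m$, gives

$$R(\mathcal F;m,h)=\Omega(M^{-2/3})\quad\text{for every nonempty }\mathcal F. \tag{3}$$

### D.2 Arbitrary Metrics

*Proof of Theorem 3.1.*

**Upper bound.** Set

$$p=\lceil\tfrac\delta2\log_2M\rceil,\qquad D=\lceil K/p\rceil,\qquad n=(M/D)^{2/3},\qquad N=\lceil2nD\rceil.$$

Since $D\le K\le M^{2/3-\delta}/m$, we have $n\ge mM^\delta$ and $N\le M$.

Divide the metrics into $D$ teams of at most $p$ members. Assign each sample independently to the shard of a uniformly random team. For a fixed $\rho$, the shard of its team contains fewer than $n$ samples of $\mathrm{Top}_\rho(N)$ with probability at most $e^{-n/4}$. As $Ke^{-n/4}<1$, we can fix an assignment for which this happens to no metric.

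Read the shards one after another. Within a shard, place samples consecutively if they have the same membership pattern in the team's sets $\mathrm{Top}_\rho(N)$. For each $\rho$, the order then has at most $2^p$ disjoint intervals inside $\mathrm{Top}_\rho(N)$, with total length at least $n$.

Let $B=\lceil m\ln M\rceil$. In each of these intervals, select every $m$-th position, starting from the $B$-th. The selected times are at least $m$ apart, and their number $J$ satisfies

$$mJ\ge n-2^pB\ge n/2.$$

Lemma D.1 with $b=m$ bounds the loss by $O((nD/M)^2+1/n)=O((D/M)^{2/3})$. Finally, $D=O(1+K/\log M)$.

**Lower bound.** Let $T=\lceil72\log_2M\rceil$. If $K\le T$, the claim follows from (3). Otherwise, choose $U$ of size $\lceil(KM^2/T)^{1/3}\rceil$. This size lies between $M^{2/3}$ and $M$, and it exceeds $2m$.

Form $A_1,\dots,A_K\subseteq U$ by including each element in each set independently with probability $1/200$. For fixed $G\subseteq U$ of size $2m$ and $I\subseteq[K]$ of size $T$, the sum $\sum_{j\in I}|A_j\cap G|$ is binomial with mean $mT/100$. It reaches $mT/12$ with probability at most $2^{-mT/12}$. The union bound over $G$ and $I$ is at most

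$$M^{2m}K^T2^{-mT/12}\le M^{2m}2^{-mT/24}\le M^{-m}.$$

With probability $1-o(1)$, we also have $|A_j|\ge|U|/400$ for all $j$. Fix sets with both properties, and choose a metric $\rho_j$ that has $A_j$ as a top set.

Over $v\in[0,1/m]^U$ with $v(U)\le2$, the function $\sum_{j\in I}v(A_j)$ is maximized at $v=\mathbf 1_G/m$ for some $G$ of size $2m$. It is therefore below $T/12$ for every $I$ of size $T$. Thus each such $v$ has $v(A_j)\ge1/12$ for fewer than $T$ indices.

Apply Lemma D.2 with a uniform index $j$, $b=m$ and $\beta=T/K$. This gives

$$R=\Omega\Big(\min\Big\{\frac{|U|^2}{M^2},\frac K{T|U|}\Big\}\Big)=\Omega\Big(\Big(\frac K{M\log M}\Big)^{2/3}\Big).\qquad∎$$

### D.3 Upper Bounds for Blends

We treat two cases together. For blends, a *range* is a halfspace and $q=\lfloor d/2\rfloor$. For filtered blends, a range is a wedge and $q=d$.

**Lemma D.3.** *Let $P$ be a set of $n\le M$ points, and let $A$ be a random range. Let $g\ge1$ be an integer and $\beta>0$. Suppose $\Pr[G\subseteq A]<\beta$ for every $g$-element set $G\subseteq P$. Then*

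$$\mathbb E|A\cap P|\le O(\log^2M)\,\big[(g\beta n^q)^{1/(q+1)}+g+\beta n\big].$$

*Proof.* We may assume $g\le n$.

**Halfspaces.** There are finitely many possibilities for $A\cap P$, and the hypothesis consists of finitely many strict inequalities. By continuity, we may assume that $A$ is uniform on a list of $\Lambda\ge g/\beta$ halfspaces.

Replace each point by $p=\lceil\beta\Lambda/g\rceil\le2\beta\Lambda/g$ copies. Any $pg$ copies come from at least $g$ distinct points, so fewer than $\beta\Lambda\le pg$ halfspaces contain them all. By (P1) with $t=pg$,

$$p\Lambda\,\mathbb E|A\cap P|=O\big((pg)^{2/(q+1)}(pn\Lambda)^{q/(q+1)}+pg(pn+\Lambda)\big).$$

Divide by $p\Lambda$ and use $p/\Lambda\le2\beta/g$.

**Wedges.** Fix an integer $\sigma\in[g,n]$ and partition $P$ by (P2). Apply (P3) to each class $Q$, and again to each resulting subset $C$. Call the subsets from the second application *pieces*. Decomposing first by one halfspace and then by the other expresses $A\cap Q$ as a union of $O(\log^2M)$ pieces.

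Call a piece *big* if it has at least $g$ points. A level-$j$ piece of $C$ can be big only if $r^j=O(|C|/g)$. The big pieces of $C$ therefore have total size

$$\sum_{j:\ r^j=O(|C|/g)}O\big(r^{j(d-1)}|C|\big)=O\big(|C|^d/g^{d-1}\big).$$

Moreover, $\sum_C|C|^d=O(\sigma^d\log M)$, since each level of the first application contributes $O(\sigma^d)$.

Each big piece lies in $A$ with probability below $\beta$, and so does each whole class. Summed over the at most $n/\sigma$ classes, these contribute $O(\beta n(\sigma/g)^{d-1}\log M)$ to $\mathbb E|A\cap P|$.

All other points of $A\cap P$ lie in classes cut by $A$, and each such class contributes $O(g\log^2M)$ of them. A class cut by $A$ is cut by one of its two halfspaces. Hence

$$\mathbb E|A\cap P|\le O(\log^2M)\,(X_\sigma+Y_\sigma),\qquad X_\sigma=g(n/\sigma)^{1-1/d},\quad Y_\sigma=\beta n(\sigma/g)^{d-1}.$$

If $X_g\le Y_g=\beta n$, take $\sigma=g$. If $Y_n\le X_n=g$, take $\sigma=n$. Otherwise $X_\sigma=Y_\sigma$ for some real $\sigma\in(g,n)$. Since $X_\sigma^dY_\sigma=g\beta n^d$, both then equal $(g\beta n^d)^{1/(d+1)}$. Rounding $\sigma$ costs a constant factor. ∎

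**Lemma D.4.** *For integers $B,J\ge1$ and a sufficiently large constant $C$, let*

$$N_0=C\log^4M\,\big[(JB^2M^{q-1})^{1/(q+1)}+JB\big].$$

*Every score table admits pairwise disjoint blocks of $B$ samples such that each range with at least $N_0$ samples contains at least $J$ whole blocks.*

*Proof.* Let $\mathcal A$ be the family of sample sets of such ranges, which we may assume is nonempty. We have $|\mathcal A|\le M^{O(d)}$. Put $\lambda=\lceil C'\ln M\rceil$ for a large constant $C'$, and $g=2\lambda B\le N_0$. Below, $G$ ranges over the $g$-element sets of samples.

**A fractional solution.** We claim that there are $y_G\ge0$ with

$$\sum_{G\ni i}y_G\le1\quad(i\in[M]),\qquad\sum_{G\subseteq A}y_G\ge J\quad(A\in\mathcal A). \tag{4}$$

Suppose not. LP duality gives a random $A\in\mathcal A$ and prices $u_i\ge0$ such that $\sum_iu_i<J$ and $\Pr[G\subseteq A]\le u(G)$ for all $G$. Partition the samples into

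$$P_0=\{i:u_i<2J/M\},\qquad P_l=\{i:2^lJ/M\le u_i<2^{l+1}J/M\}\quad(1\le l\le\log_2M).$$

For every $l\ge0$ we have $|P_l|\le M/2^l$, and Lemma D.3 applies to $P_l$ with $\beta=2^{l+1}gJ/M$. Since $q\ge1$, it gives

$$\mathbb E|A\cap P_l|\le O(\log^2M)\,\big[(2Jg^2M^{q-1})^{1/(q+1)}+3Jg\big].$$

Summing over $l$ yields $\mathbb E|A|<N_0$ when $C$ is large enough. This contradicts the definition of $\mathcal A$ and proves (4).

**Rounding.** Independently for each $G$, take a $\mathrm{Poisson}(\lambda y_G)$ number of copies. A given $A\in\mathcal A$ contains fewer than $J$ copies with probability at most $e^{-\lambda/8}$. A given sample lies in more than $2\lambda$ copies with probability at most $e^{-\lambda/3}$. For large $C'$, some outcome avoids all these events.

In that outcome, any $j$ copies cover at least $jg/(2\lambda)=jB$ samples. By Hall's theorem, we can choose $B$ samples from every copy with no sample chosen twice. These subsets are the required blocks. ∎

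*Proof of the upper bounds in Theorem 3.2.* Write $\Psi=\Psi_q$, and set

$$n=\max\{m,1/\Psi\},\qquad b=\lceil\max\{m,n/h\}\rceil,\qquad J=\lceil n/b\rceil,\qquad B=\lceil b\ln M\rceil.$$

Then $b\ge m$, $J\le h$ and $n\le Jb\le3n$. The last three terms of (2) give

$$Jb^2\le6\max\Big\{m^2,\ \frac m\Psi,\ \frac1{h\Psi^2}\Big\}\le6M^2\Psi^{(q+1)/2}.$$

The first and third terms give $n\le M\sqrt\Psi$. With $N_0$ as in Lemma D.4, it follows that $N=2\lceil N_0\rceil=\tilde O(M\sqrt\Psi)$. If $N>M$, the claim is trivial because every loss is at most 1.

Otherwise, read the blocks of Lemma D.4 one after another, followed by the remaining samples, with constant LR $1/b$. A top set of a blend is the sample set of a halfspace. A top set of a filtered blend is the sample set of an intersection or a union of two halfspaces.

In all cases, $\mathrm{Top}_\rho(N)$ contains the sample set of a range with at least $N/2$ samples. It therefore contains $J$ blocks. Average the checkpoints at the ends of these blocks. By Lemma D.1, the loss is at most $(N/M)^2+1/n=\tilde O(\Psi)$. ∎

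### D.4 Lower Bounds for Blends

**Lemma D.5.** *For each fixed $k\ge1$, there are a constant $C$ and distinct points $(z_i,y_i)\in\mathbb R^{k-1}\times\mathbb R$, $i\in[M]$, with the following property. Put $\varphi_i=(1,z_i)$. Let $b\ge C\log M$ and $C\log M/M\le\varepsilon\le1$. For $\theta$ uniform in $[0,1]^k$, define*

$$A_\theta=\{i:|y_i-\langle\theta,\varphi_i\rangle|\le\varepsilon\}.$$

*Then $|A_\theta|\ge\varepsilon M/C$ always, and every $v\in[0,1/b]^M$ with total mass at most 2 satisfies*

$$\Pr[v(A_\theta)\ge1/12]\le C\varepsilon^{k+1}M/b.$$

*Proof.* Draw the points uniformly from $[0,1]^{k-1}\times[-1,k+1]$. Fix an outcome with distinct points for which (P4) holds for all affine images of the $k$-cube, including degenerate ones. Over $[0,1]^{k-1}$, the slab defining $A_\theta$ is such an image, and it has probability $2\varepsilon/(k+2)$. This proves the size bound.

Fix $\theta$ with $v(A_\theta)\ge1/12$. Draw $i_1,\dots,i_{k+1}$ independently from $A_\theta$ with probabilities proportional to $v$. Each index has probability at most $12/b$. Let $E$ be the event that

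$$\varphi_{i_{k+1}}=\sum_{j\le k}c_j\varphi_{i_j}\quad\text{for some }c_1,\dots,c_k\in[-1,1].$$

Any $k+1$ vectors in $\mathbb R^k$ satisfy a nontrivial linear relation. The vector with the largest absolute coefficient is such a combination of the others. By symmetry, $\Pr[E]\ge1/(k+1)$.

Condition on $i_1,\dots,i_k$, and let $V=|\det(\varphi_{i_1},\dots,\varphi_{i_k})|$. On $E$, the first coordinates force $\sum_jc_j=1$, so

$$z_{i_{k+1}}=z_{i_k}+\sum_{j<k}c_j(z_{i_j}-z_{i_k}).$$

Together with the slab constraint, this confines point $i_{k+1}$ to an affine image of the cube with volume $2^k\varepsilon V$. By (P4), the conditional probability of $E$ is $O((\varepsilon VM+\log M)/b)$.

Let $\Delta=c'b/(\varepsilon M)$. For a small constant $c'$ and large $C$, this conditional probability is at most $1/(2k+2)$ whenever $V\le\Delta$. Hence $\Pr[V>\Delta]\ge1/(2k+2)$. Undoing the normalization, we obtain for every $\theta$

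$$\frac{\mathbf 1[v(A_\theta)\ge1/12]}{12^k(2k+2)}\le\sum_{i_1,\dots,i_k:\ V>\Delta}v_{i_1}\cdots v_{i_k}\,\mathbf 1[i_1,\dots,i_k\in A_\theta].$$

For a fixed tuple, the parameters $\theta$ whose slab contains it have volume at most $(2\varepsilon)^k/V$. The expectation of the right side is therefore at most $2^k(2\varepsilon)^k/\Delta=O(\varepsilon^{k+1}M/b)$. ∎

*Proof of the lower bounds in Theorem 3.2.* We first realize each $A_\theta$ as a top set.

- For filtered blends, use Lemma D.5 with $k=d$ and $s_i=(z_i,y_i)$. Filter by $y-\langle\theta,\varphi\rangle\le\varepsilon$ and rank by decreasing $y-\langle\theta,\varphi\rangle$.
- For blends, take $k$ as in the theorem. Let $s_i$ list the $k(k+3)/2$ monomials of degree one or two in $(z_i,y_i)$, padded with zeros. Rank by decreasing $-(y-\langle\theta,\varphi\rangle)^2$.

In both cases, the ranking function is linear in the scores up to an additive constant. It has no ties for almost every $\theta$, and $A_\theta$ is a top set.

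Apply Lemma D.2 with $U=[M]$ and $\beta=C\varepsilon^{k+1}M/b$. For $b$ and $\varepsilon$ as in Lemma D.5,

$$R=\Omega\Big(\min\Big\{\varepsilon^2,\ \frac b{\varepsilon^{k+1}M^2},\ \frac1{bh}\Big\}\Big). \tag{5}$$

The third term can be omitted if $b=m$. The second can be omitted if $\varepsilon^{k+1}\le c_0(b/M)^2$, for a small constant $c_0\in(0,1)$.

We now obtain the four terms of $\Psi_k$ in order.

1. The first term is (3).
2. Take $b=m$ and $\varepsilon=(m/M^2)^{1/(k+3)}\ge M^{-1/2}$. Both remaining terms of (5) equal $\varepsilon^2$.
3. Take $b=m$ and $\varepsilon=(c_0m^2/M^2)^{1/(k+1)}\ge\sqrt{c_0}\,m/M$. This is admissible because $m\ge\log^2M$. Only the term $\varepsilon^2$ remains.
4. Take $\varepsilon=(hM^2)^{-1/(k+5)}$ and $b=\varepsilon^{k+3}M^2=1/(h\varepsilon^2)$. If $b<m$, then $\varepsilon^2$ is smaller than the bound from item 2. Otherwise $b\ge\log^2M$ and $\varepsilon\ge M^{-1/2}$, so (5) applies, and all three of its terms equal $\varepsilon^2$.

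Thus $R=\Omega(\Psi_k)$, with $k=d$ for filtered blends. ∎

*Proof of Corollary 3.3.* Both families have $q=k=2$. For $m\le M^{1/3}$, the two middle terms of $\Psi_2$ are at most $M^{-2/3}$, which gives the upper bound.

If $h\ge M^{1/3}$, the lower bound is (3). Otherwise, take

$$\varepsilon=(hM^2)^{-1/7}\ge M^{-1/3},\qquad b=\varepsilon^5M^2\ge M^{1/3}.$$

With all three terms retained, (5) holds for every $m\ge1$. Each term equals $h^{-2/7}M^{-4/7}$. ∎
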